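\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}

\title{Estimating Ising Models without Operator Norm Bounds\\ or Log-Sobolev Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study polynomial-time estimation of an Ising model on $n$ spins from independent samples. Daskalakis, Kandiros and Yao showed that $n^{2+o(1)}/\epsilon^2$ samples determine the interaction matrix $J$ to Frobenius error $\epsilon$, provided that $J$ has bounded operator norm and the model satisfies a Modified Log-Sobolev Inequality (MLSI). For Total Variation (TV) distance, their general bound is $n^{4+o(1)}/\epsilon^2$.

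We replace both hypotheses by conditions saying only that spins are not frozen. First, $\tilde O(n^2/\epsilon^2)$ samples suffice in Frobenius norm whenever every pair of spins, given the others, is likely to have all four of its states available. Under MLSI the same bound holds in TV. Second, if the local fields are at most $M$ with high probability, then $e^{O(M)}\tilde O(n(n+\|J\|_F^2)/\epsilon^2)$ samples suffice for proper estimation in TV, with no functional inequality. This is nearly minimax for models that may be at low temperature and have operator norm $\sqrt n$. It is never more than $e^{O(M)}\tilde O(n^3/\epsilon^2)$.
\end{abstract}

\section{Introduction}

A symmetric matrix $J\in\mathbb R^{n\times n}$ with zero diagonal defines the \emph{Ising model}
\[
\mu_J(x)=\frac1{Z_J}\exp\Big(\frac12x^\top Jx\Big),\qquad x\in\{-1,1\}^n .
\]
The external field is zero throughout. Given the other spins, $X_i$ has mean $\tanh m_i(X)$, where $m_i(x)=\sum_jJ_{ij}x_j$ is the \emph{local field}.

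If computation is free, $\Theta(n^2/\epsilon^2)$ samples are necessary and sufficient to estimate $\mu_J$ within $\epsilon$ in TV \cite{DMR}. Efficient algorithms have needed assumptions on $J$. Daskalakis, Kandiros and Yao \cite{DKY} analyzed the Maximum Pseudo-Likelihood Estimator (MPLE) in two regimes. Their main theorem assumes MLSI and $\|J\|_{op}=O(1)$. It gives Frobenius error $\epsilon$ from $n^{2+o(1)}/\epsilon^2$ samples. This rate carries over to TV when the search runs over a convex set of models that all satisfy MLSI; otherwise their bound is $n^{4+o(1)}/\epsilon^2$. Their second regime is bounded width. There they obtain $\tilde O(n^4/\epsilon^2)$ in TV, or $\tilde O(n^3/\epsilon^2)$ under a regularity condition.

The operator norm is bounded in both regimes, and the sample size of the main theorem grows exponentially with it. This excludes natural models. The antiferromagnet on a dense random graph has operator norm of order $\sqrt n$. A penalty that keeps the spins balanced can raise the norm to order $n$. At low temperature there is no MLSI to appeal to either.

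\begin{quote}
\emph{Can Ising models be estimated efficiently, at nearly the minimax rate, with neither a bound on the operator norm nor a functional inequality?}
\end{quote}

We show that they can, under two conditions on the conditional laws of the spins.

\emph{(i) Flexibility.} For every pair of spins, the least likely of its four states has conditional probability at least $\kappa$ on average. This alone gives the Frobenius guarantee of \cite{DKY}, with one logarithm in place of their sub-polynomial factor.

\emph{(ii) Typical width.} With high probability, all local fields are at most $M$. This gives proper estimation in TV at any temperature. The rate is nearly optimal as soon as the \emph{average} squared eigenvalue of $J$ is bounded.

Both classes of \cite{DKY} satisfy both conditions, with constant $\kappa$ and $M=O(\sqrt{\log n})$. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
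\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Class of models}&\textbf{Error}&\textbf{This paper}&\textbf{\cite{DKY}}\\\hline
MLSI, $\|J\|_{op}=O(1)$&Frobenius&$n^2\log n$&$n^2e^{O(\sqrt{\log n})}$\\
MLSI, $\|J\|_{op}=O(1)$&TV&$n^2\log n$&$n^{4+o(1)}$\\\hline
$\kappa=\Omega(1)$&Frobenius&$n^2\log n$&not covered\\
$\kappa=\Omega(1)$, MLSI&TV&$n^2\log n$&not covered\\\hline
$M=o(\log n)$, $\|J\|_F^2=O(n)$&TV&$n^{2+o(1)}$&not covered\\
$M=o(\log n)$&TV&$n^{3+o(1)}$&not covered\\\hline
\end{tabular}
\caption{Order of the sample size multiplied by $\epsilon^2$, for $\epsilon\ge n^{-O(1)}$.}\label{tab}
\end{table}

\section{Results}

We write $J$ for the true matrix, $J_i$ for its rows, and $\mu=\mu_J$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The \emph{width} is $\|J\|_\infty=\max_i\sum_j|J_{ij}|$. Our estimators use two or three independent batches of $l$ samples. We fix $\delta\in(0,1/2)$ and put
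\[
L=\log(l/\delta).
\]
``With high probability'' means with probability $1-O(\delta)$, and $\tilde O$ hides only the factor $L$.

\subsection{Estimating Flexible Ising Models}

\begin{definition}
The \emph{flexibility} of $\mu$ is
\[
\kappa=\min_{i\ne j}\ \E\Big[\min_{s,t\in\{-1,1\}}\mu(X_i=s,X_j=t\mid X_{-ij})\Big].
\]
\end{definition}

Flexibility is bounded below whenever the entries $|J_{ij}|$ and the first moments $\E|m_i(X)|$ are bounded; see \eqref{eq:kappa}.

\begin{theorem}[informal, see Theorem~\ref{thm:frob}]\label{inf:frob}
For every $J$, a polynomial-time estimator satisfies $\|\hat J-J\|_F\le\epsilon$ with high probability from $O(n^2L/(\kappa\epsilon^2))$ samples.
\end{theorem}

The estimator needs no information about $J$. Some hypothesis of this kind is unavoidable, even at bounded operator norm (Section~\ref{sec:disc}).

\subsubsection{Application: Models that satisfy MLSI}

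MLSI for the true model alone turns Frobenius error into TV error with no loss in the dimension (Lemma~\ref{lem:mlsi}).

\begin{corollary}\label{cor:mlsi}
If $\mu$ satisfies MLSI with constant $\rho\ge1$, the same estimator has $\TV(\mu_{\hat J},\mu)\le\epsilon$ with high probability from $O(\rho^2n^2L/(\kappa\epsilon^2))$ samples. If also $\max_i\|J_i\|\le\lambda$, in particular if $\|J\|\le\lambda$, then $\kappa\ge\frac14e^{-18\lambda\sqrt\rho}$.
\end{corollary}

\subsection{Estimating Models of Bounded Typical Width in TV}

From here on, guarantees based on typical width assume $e^{-n}\le\epsilon\le1/3$.

\begin{definition}
The model has \emph{typical width} $M$ at level $\tau$ if $\mu(\max_i|m_i(X)|>M)\le\tau$.
\end{definition}

\begin{theorem}[informal, see Theorem~\ref{thm:tv}]\label{inf:tv}
Suppose $\mu$ has typical width $M\ge1$ at level $\delta/l^2$. A polynomial-time estimator satisfies $\TV(\mu_{\hat J},\mu)=O(\epsilon)$ with high probability, provided that
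\[
l\ge e^{CM}\,n\,(n+\|J\|_F^2)\,L/\epsilon^2
\]
for an absolute constant $C$.
\end{theorem}

The hypothesis forces $|J_{ij}|\le M$, so $e^{O(M)}n^3L/\epsilon^2$ samples always suffice. Bounded operator norm implies $\|J\|_F^2=O(n)$, but that condition also allows eigenvalues of order $\sqrt n$. The next two applications have unbounded operator norm and hold at every temperature.

\subsubsection{Application: Models with a Balance Penalty}

Graph bisection and fixed-magnetization models lead to a penalty on $(\sum_ix_i)^2$.

\begin{corollary}\label{cor:bal}
Let $J=J_0-\frac\gamma n(\mathbf 1\mathbf 1^\top-I)$, where $\|J_0\|_\infty\le\lambda$, $\lambda\ge1$ and $0\le\gamma\le n$. In polynomial time and with high probability, one obtains Frobenius error $\epsilon$ from $e^{O(\lambda)}n^2L/\epsilon^2$ samples, and TV error $O(\epsilon)$ from
$e^{O(\lambda+\sqrt{\gamma L/n})}\,n(n+\gamma^2)L/\epsilon^2$ samples.
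\end{corollary}

\subsubsection{Application: Dense Random Antiferromagnets}

\begin{corollary}\label{cor:rand}
Let $J_{ij}=G_{ij}-\gamma/\sqrt n$ for $i<j$. Suppose the $G_{ij}$ are independent, have symmetric laws, and satisfy $\E e^{tG_{ij}}\le e^{t^2\beta^2/(2n)}$ for all $t$, where $\beta\ge1$ and $0\le\gamma\le\beta$. Then $e^{O(\beta^2+\beta\sqrt L)}n^2/\epsilon^2$ samples give TV error $O(\epsilon)$ in polynomial time, with high probability over $J$ and the samples.
\end{corollary}

For example, let $J$ be $-2\beta/\sqrt n$ times the adjacency matrix of $G(n,1/2)$. This is the Gibbs measure of the maximum cut problem, and $\|J\|$ is about $\beta\sqrt n$. For $\beta=o(\sqrt{\log n})$ and $\epsilon,\delta\ge n^{-O(1)}$, the bound is $n^{2+o(1)}/\epsilon^2$.

\section{Related Work}

\noindent\textbf{Learning Ising models from multiple samples.}
Under bounded width, the entries of $J$ can be recovered efficiently \cite{VMLC,KM,WSD}, and Frobenius bounds appear in \cite{DDDK}. Gaitonde and Mossel \cite{GM} and Chandrasekaran and Klivans \cite{CK} went beyond bounded width by controlling local fields at typical configurations. Our two conditions are variants of their idea. Their bounds depend polynomially on the width, and they reach TV through entrywise recovery. For the Sherrington--Kirkpatrick model this costs $\tilde O(n^9/\epsilon^8)$ samples, as tabulated in \cite{DKY}. Anari et al.\ \cite{AJKPV} analyze the MPLE in TV under approximate tensorization of entropy. The work closest to ours is \cite{DKY}.

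\medskip\noindent\textbf{Debiased estimation.}
Both of our estimators apply a one-step correction to a preliminary fit, a classical device. The correction in Section~\ref{sec:frob} is in the spirit of doubly robust estimators of a conditional odds ratio \cite{Chen,TRR}. In Section~\ref{sec:tv}, the residual is that of interaction screening \cite{VMLC}, suitably reweighted. Fitting two nuisance functions on separate batches is the double cross-fitting of Newey and Robins \cite{NR}.

\medskip\noindent\textbf{Sampling Ising models.}
Fast sampling in the presence of a large negative eigenvalue is studied in \cite{AKV,MS}. Koehler, Lee and Vuong \cite{KLV} learn a sampler for approximately low-rank models. Risteski and Vuong \cite{RV} show that learning a sampler is cryptographically hard already at bounded width. Our output is an interaction matrix, and we make no claim that it can be sampled from.

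\section{Technical Contributions}

\subsection{Flexible Models}

Without a bound on $\|J\|$, the covariance $\Sigma=\E XX^\top$ can have eigenvalues of order $1/n$. An argument through strong convexity then loses a factor $n$. We therefore use the preliminary fit only for prediction, where conditioning plays no role. The entry $J_{ij}$ is a quarter of the conditional log odds ratio of $(X_i,X_j)$. One inverse-probability-weighted step estimates it with a bias bounded by the \emph{squared} Hellinger prediction error, which is $\tilde O(n/l)$.

\subsection{Bounded Typical Width}

At low temperature, Frobenius error $\epsilon$ can change the energy of a configuration by order $n\epsilon$. So we bound the energy error $g(x)$ for each fixed $x$, in the sense of exponential moments over the data, and then average over $x\sim\mu$. There are three difficulties.

The first is that the errors of different rows are correlated. With logistic residuals, the variance of $g(x)$ involves $x^\top DJDx$ for a random diagonal matrix $D$, and this calls for a bound on $\|J\|$. We weight the residuals by inverse conditional probabilities, which makes $D=I$ (Lemma~\ref{lem:var}). The variance then involves the energy $x^\top Jx$ itself. Configurations for which that term is large have exponentially small mass.

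The second is that the variance also involves $x^\top\Sigma^{-1}x$ and $x^\top\Sigma^{-2}x$. Both have mean $e^{O(M)}n$, but they can be much larger at rare configurations. Since they are quadratic forms, we can subtract estimates of them from the fitted energy and still output an Ising model.

The third is that a Newton step leaves a quadratic bias, and its worst-case bound is too large by a factor $\sqrt n$. With two independent preliminary fits, the bias becomes a product of independent errors and can be treated as noise.

\section{Preliminaries}

The letter $C$ denotes absolute constants. We write $\av f$ for the average of $f$ over a batch, and $x^{\oplus i}$ for $x$ with spin $i$ flipped. Given $X_{-ij}$, the pair $(X_i,X_j)$ has law
\begin{equation}\label{eq:pair}
p(s,t)=e^{Kst+\alpha s+\alpha't}/Z,\qquad K=J_{ij},\quad \alpha=\sum_{k\ne i,j}J_{ik}X_k,\quad \alpha'=\sum_{k\ne i,j}J_{jk}X_k .
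\end{equation}
Thus $m_i=\alpha+Kt$ and $m_j=\alpha'+Ks$. Since $p\ge\frac14e^{-2(|K|+|\alpha|+|\alpha'|)}$, Jensen's inequality gives
\begin{equation}\label{eq:kappa}
\kappa\ge\tfrac14\exp\Big(-6\max_{ij}|J_{ij}|-4\max_i\E|m_i|\Big).
\end{equation}

Call $Y$ \emph{$v$-sub-Gaussian} if $\E e^{tY}\le e^{vt^2}$ for all real $t$. Then $\Pr[|Y|>2\sqrt{vs}]\le2e^{-s}$. By H\"older's inequality, a sum of $k$ such variables is $k^2v$-sub-Gaussian, whatever their dependence. If $Y_1,\dots,Y_l$ are independent, centered and bounded by $b$, and $c_1,\dots,c_l$ are fixed, then $\av{cY}$ is $(b^2\av{c^2}/l)$-sub-Gaussian by Hoeffding's lemma.

We use the following case of the matrix Bernstein inequality \cite[Theorem 1.6.2]{Tropp}. For i.i.d.\ $n\times n$ matrices with $0\preceq Y\preceq bI$ and $\E Y\preceq I$, and for $0<t\le1$,
\begin{equation}\label{eq:bern}
\Pr[\|\av Y-\E Y\|>t]\le2n\,e^{-lt^2/(3b)} .
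\end{equation}

As in \cite{DKY}, $\mu$ satisfies MLSI with constant $\rho$ if, for all $f$,
\[
\mathrm{Ent}(e^f):=\E[fe^f]-\E[e^f]\log\E[e^f]\le\rho\sum_i\E\,\mathrm{Cov}(e^f,f\mid X_{-i}).
\]

\section{Learning Flexible Ising Models}\label{sec:frob}

For each pair $i<j$, the estimator takes two steps.
\begin{enumerate}
\item The law \eqref{eq:pair} has $2n-3$ parameters. Maximize its concave total log-likelihood on the first batch over $[-l,l]^{2n-3}$, up to additive error $1$. Round the parameters to multiples of $1/(4nl)$. Let $q(s,t)=q(s,t\mid x_{-ij})$ be the fitted law, $\hat K$ its coefficient of $st$, and $\omega=\min_{s,t}q(s,t)$.
\item With averages over the second batch, set
\[
\hat J_{ij}=\hat J_{ji}=\hat K+\frac1{\av\omega}\Big\langle\frac{\omega\,X_iX_j}{4\,q(X_i,X_j)}\Big\rangle .
\]
\end{enumerate}

\begin{theorem}\label{thm:frob}
Let $J$ be arbitrary and let $l\ge CnL/\kappa$. With probability at least $1-\delta$,
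\[
\max_{i\ne j}|\hat J_{ij}-J_{ij}|\le C\Big(\sqrt{\frac L{\kappa l}}+\frac{nL}{\kappa l}\Big).
\]
In particular, for $\epsilon\le1$ we have $\|\hat J-J\|_F\le\epsilon$ once $l\ge Cn^2L/(\kappa\epsilon^2)$.
\end{theorem}

\begin{proof}
For each pair, some value of $X_{-ij}$ has $\min p\ge\kappa$. Since $J_{ij}=\frac14\sum_{s,t}st\log p(s,t)$, this gives $|J_{ij}|\le\log(1/\kappa)\le l$. So the true parameters lie in the box.

\emph{The preliminary fit.} Fix a pair and put $d=\sum_{s,t}(\sqrt p-\sqrt q)^2$, a function of $X_{-ij}$. Rounding changes the total log-likelihood by at most $1$. Hence the product of $\sqrt{q/p}$ over the first batch is at least $e^{-1}$. For a fixed grid point, $\E\sqrt{q/p}=1-\E d/2$, so by Markov's inequality this happens with probability at most $e^{1-l\E d/2}$. The grid has at most $e^{CnL}$ points. Therefore, with probability $1-\delta/2$, every pair satisfies
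\[
\E d\le CnL/l\le\kappa/100 .
\]
Condition on such a first batch. From $\min p\le2\omega+2d$ we get $\E\omega\ge\kappa/3$, and so $\E d<\E\omega/4$.

Put $r=p/q$ and $\Delta=\hat K-J_{ij}$. At every value of $X_{-ij}$,
\begin{equation}\label{eq:r}
\Delta=-\frac14\sum_{s,t}st\log r,\qquad \omega\sum_{s,t}(\sqrt r-1)^2\le d,\qquad \omega\sum_{s,t}r\le8\omega+2d .
\end{equation}
Call a value \emph{accurate} if all four ratios lie in $[1/4,4]$. At any other value, $\omega\le4d$. Since $\E d<\E\omega/4$, an accurate value exists. Hence $|\Delta|\le\log4$.

\emph{The correction.} We have $\hat J_{ij}-J_{ij}=\av Y/\av\omega$, where $Y=\omega\Delta+\omega X_iX_j/(4q(X_i,X_j))$. Moreover
\[
\E[Y\mid X_{-ij}]=\omega\Delta+\frac\omega4\sum_{s,t}st\,r=\frac\omega4\sum_{s,t}st\,(r-1-\log r).
\]
At an accurate value, $0\le r-1-\log r\le C(\sqrt r-1)^2$, so the last expression is at most $Cd$ in absolute value. At other values, the middle expression is at most $C(\omega+d)\le Cd$ in absolute value, by \eqref{eq:r}. Thus $|\E Y|\le CnL/l$.

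Also $|Y|\le1$, and $\E[Y^2\mid X_{-ij}]\le2\omega^2\Delta^2+\frac\omega8\sum r\le C(\omega+d)$. So $\E Y^2\le C\E\omega$. By Bernstein's inequality and a union bound, with probability $1-\delta/2$ every pair satisfies
\[
|\av Y|\le C\sqrt{L\,\E\omega/l}+CnL/l,\qquad \av\omega\ge\E\omega/2 .
\]
Dividing proves the entrywise bound. The Frobenius error is at most $n$ times larger.
\end{proof}

\section{Learning Ising Models with Bounded Typical Width}\label{sec:tv}

The estimator takes $\epsilon$ and three batches as input.
\begin{enumerate}
\item For each $i$, minimize the logistic loss $\av{\log\cosh(\theta\cdot X_{-i})-X_i\,\theta\cdot X_{-i}}$ over $\theta\in[-l,l]^{n-1}$, up to additive error $l^{-2}$. Let $\theta_i'$ and $\theta_i''$ be the results on the first and second batch.
\item With averages over the third batch, set
\[
\tilde\theta_i=\theta_i'+\av{X_{-i}X_{-i}^\top}^{-1}\big\langle X_{-i}\,X_i\,e^{-X_i\theta_i'\cdot X_{-i}}\cosh(\theta_i''\cdot X_{-i})\big\rangle .
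\]
Let $\Theta$ be the matrix with zero diagonal whose $i$th row has off-diagonal part $\tilde\theta_i$.
\item Let $\hat\Sigma=\av{XX^\top}$ on the first batch, and put
\[
Q=\epsilon\Big(\frac{\hat\Sigma^{-1}}n+\frac{\hat\Sigma^{-2}}{\tr\hat\Sigma^{-1}}\Big).
\]
Output the off-diagonal part $\hat J$ of $\frac12(\Theta+\Theta^\top)-2Q$.
\end{enumerate}
If a matrix to be inverted is singular, output zero. The work consists of $2n$ convex programs and $n+1$ matrix inversions, so it takes polynomial time.

Put $R=n+\|J\|_F^2$ and $\T=\{x:\max_i|m_i(x)|\le M\}$.

\begin{assumption}\label{ass}
We have $M\ge1$, $e^{-n}\le\epsilon\le1/3$, $\tau:=\mu(\T^c)\le\delta/l^2$, and $l\ge e^{C_0M}nRL/\epsilon^2$, where $C_0$ is a sufficiently large absolute constant.
\end{assumption}

\begin{theorem}\label{thm:tv}
Under Assumption~\ref{ass}, $\TV(\mu_{\hat J},\mu)\le12\epsilon$ with probability at least $1-C\delta$.
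\end{theorem}

The assumption is in force throughout this section. We write $A\lesssim B$ for $A\le e^{CM}B$, where $C$ does not depend on $C_0$. The constant $C_0$ is chosen last. Two error scales appear:
\begin{equation}\label{eq:eta}
\eta=\sqrt{RL/l},\qquad\zeta=\sqrt{nL/l}\le\eta,\qquad\text{with}\qquad \zeta\sqrt R=\sqrt n\,\eta,\qquad n\eta^2\le e^{-C_0M}\epsilon^2 .
\end{equation}

\subsection{Variance of the weighted score}

The \emph{$(i,j)$-square} of $x$ is the set of four configurations that agree with $x$ outside $\{i,j\}$.

\begin{lemma}\label{lem:sq}
For $i\ne j$ we have $|J_{ij}|\le M$. The $(i,j)$-square of $X$ lies in $\T$ except with probability $(1+e^{2M})^2\tau$.
\end{lemma}

\begin{proof}
If $x\in\T$ then $\mu(x)\le e^{2M}\mu(x^{\oplus j})$. So the event $X\in\T$, $X^{\oplus j}\notin\T$ has probability at most $e^{2M}\tau$, and likewise for $i$. Applying this twice, the probability that only the corner opposite to $X$ is outside $\T$ is at most $e^{4M}\tau$. Adding these bounds to $\tau$ gives the second claim. In particular, some $x$ and $x^{\oplus j}$ both lie in $\T$. Then $2|J_{ij}|=|m_i(x)-m_i(x^{\oplus j})|\le2M$.
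\end{proof}

Let $\chi_i(x)$ be the indicator that $x$ or $x^{\oplus i}$ lies in $\T$. It depends only on $x_{-i}$, and $\chi_i=1$ implies $|m_i|\le M$. Define the \emph{weighted score}
\[
\xi_i(x)=\frac{\chi_i(x)\,x_i}{2\mu(x_i\mid x_{-i})}=\chi_i(x)\,x_ie^{-x_im_i(x)}\cosh m_i(x).
\]
Then $|\xi_i|\le e^{2M}$, $\E[\xi_i\mid X_{-i}]=0$ and $\E[\xi_iX_i\mid X_{-i}]=\chi_i$.

The next lemma is a discrete analogue of the formula for the variance of a divergence. Its first term keeps the signs of the entries of $J$.

\begin{lemma}\label{lem:var}
Let $u(x)=c+Ax$, where $c\in\mathbb R^n$ and $A$ has zero diagonal. Then
\[
\E\Big(\sum_i\xi_iu_i\Big)^2\le-\E[u^\top Ju]+e^{CM}\Big(\sum_i(1+\|J_i\|^2)\,\E u_i^2+\|A\|_F^2\Big).
\]
\end{lemma}

\begin{proof}
The diagonal terms sum to at most $e^{4M}\sum_i\E u_i^2$. Fix $i\ne j$ and a value of $X_{-ij}$ whose square lies in $\T$. In the notation of \eqref{eq:pair},
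\[
p(s,t)\,\xi_i\xi_j=\frac{st}4\,\Gamma,\qquad \Gamma=\frac{4e^{-Kst}\cosh(\alpha+Kt)\cosh(\alpha'+Ks)}{Z}.
\]
Regard $\log\Gamma$ as a function of $K$, remembering that $Z$ depends on $K$. It vanishes at $K=0$, where its derivative is $-(s-\tanh\alpha)(t-\tanh\alpha')$. Its first two derivatives are bounded by $4$ everywhere. Since $|K|\le M$,
\[
\Gamma=1-K(s-\tanh\alpha)(t-\tanh\alpha')+O(e^{4M}K^2).
\]
On the square, $u_i$ is an affine function of $t$ with slope $A_{ij}$, and $u_j$ is an affine function of $s$ with slope $A_{ji}$. Summing over $s,t$ gives
\[
\E[\xi_i\xi_ju_iu_j\mid X_{-ij}]=A_{ij}A_{ji}-K\bar u_i\bar u_j+O\big(e^{4M}K^2\max_t|u_i|\max_s|u_j|\big),
\]
where $\bar u_i=\frac12\sum_t(1-t\tanh\alpha')u_i$ and $\bar u_j=\frac12\sum_s(1-s\tanh\alpha)u_j$. These are convex combinations. So at each corner, $u_i$ is within $2|A_{ij}|$ of $\bar u_i$ and of its other value, and similarly for $u_j$. By the AM--GM inequality, at each corner
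\[
\E[\xi_i\xi_ju_iu_j\mid X_{-ij}]\le-J_{ij}u_iu_j+e^{CM}\big(J_{ij}^2u_i^2+J_{ij}^2u_j^2+A_{ij}^2+A_{ji}^2\big).
\]
Take expectations and sum over $i\ne j$.

It remains to account for squares not contained in $\T$. We have $\max_xu_i^2\le2c_i^2+2n\|A_i\|^2$, and $c_i^2\le\E u_i^2$ because $\E X=0$. By Lemma~\ref{lem:sq}, these squares change the sums of $\E[\xi_i\xi_ju_iu_j]$ and of $\E[J_{ij}u_iu_j]$ by at most $e^{CM}\tau n\sum_i(\E u_i^2+n\|A_i\|^2)$. This is absorbed, since $\tau\le n^{-2}$.
\end{proof}

Let $\Sigma=\E XX^\top$, and define
\[
\Lambda_1(x)=x^\top\Sigma^{-1}x,\qquad\Lambda_2(x)=x^\top\Sigma^{-2}x,\qquad\Omega=\{x:-x^\top Jx\le4MR\}.
\]
Note that $\T\subseteq\Omega$, because $x^\top Jx=\sum_ix_im_i(x)$.

\begin{lemma}\label{lem:cov}
We have $\tr\Sigma^{-1}\lesssim n$. For every configuration $x$, we have $\Lambda_1(x)\le-2x^\top Jx+e^{CM}R$. In particular, $\Lambda_1\lesssim R$ on $\Omega$.
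\end{lemma}

\begin{proof}
This is the Cram\'er--Rao argument. The matrix $\Pi=\E[\xi X^\top]$ is diagonal, with entries $\E\chi_i\in[1-\tau,1]$. Projecting $c\cdot\xi$ onto the linear functions of $X$ gives $c^\top\Pi\Sigma^{-1}\Pi c\le\E(c\cdot\xi)^2$. Taking $c=e_i$ yields $(\Sigma^{-1})_{ii}\le4e^{4M}$. Taking $c=x$ and applying Lemma~\ref{lem:var} with $A=0$ yields $\|\Sigma^{-1/2}\Pi x\|^2\le-x^\top Jx+e^{CM}R$. Finally, $\|\Sigma^{-1/2}(I-\Pi)x\|^2\lesssim n^2\tau^2\le1$.
\end{proof}

Let $\Sigma_i=\E X_{-i}X_{-i}^\top$ and $w_i(x)=\Sigma_i^{-1/2}x_{-i}$. Block inversion gives
\begin{equation}\label{eq:block}
w_i(x)\cdot w_i(x')=x^\top\Sigma^{-1}x'-\frac{(\Sigma^{-1}x)_i(\Sigma^{-1}x')_i}{(\Sigma^{-1})_{ii}} .
\end{equation}
Hence $\|w_i(x)\|^2\le\Lambda_1(x)$. It follows that $\|w_i(x)\|^2\lesssim R$ whenever $x\in\Omega$ or $\chi_i(x)=1$. The leading term of the energy error at $x$ will be half the batch average of
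\[
\Psi_x(X)=\sum_ix_i\,\xi_i(X)\,w_i(x)\cdot w_i(X).
\]

\begin{lemma}\label{lem:psi}
For $x\in\Omega$ we have $\E\Psi_x=0$, $|\Psi_x|\lesssim nR$ and $\E\Psi_x^2\lesssim R\,(\Lambda_1(x)+\Lambda_2(x))$.
\end{lemma}

\begin{proof}
The first two claims follow from the properties of $\xi_i$ and $w_i$. For the third, put $y=\Sigma^{-1}x$, $U=y\cdot X$ and $v_i=x_iy_i(\Sigma^{-1}X)_i/(\Sigma^{-1})_{ii}$. By \eqref{eq:block}, $\Psi_x=\sum_i\xi_iu_i$ with $u=Ux-v$. Here $u=AX$, and $A$ has zero diagonal. Since $(\Sigma^{-1})_{ii}\ge1/\Sigma_{ii}=1$,
\[
\E U^2=\Lambda_1(x),\qquad\E u_i^2=\|w_i(x)\|^2\le\Lambda_1(x),\qquad\E\|v\|^2\le\|y\|^2=\Lambda_2(x).
\]
The $i$th row of $A$ is $x_i\big(y-y_i\Sigma^{-1}e_i/(\Sigma^{-1})_{ii}\big)$. Also $\|\Sigma^{-1}e_i\|^2\le\|\Sigma^{-1}\|(\Sigma^{-1})_{ii}$ and $\|\Sigma^{-1}\|\lesssim n$. So $\|A\|_F^2\lesssim n\Lambda_2(x)$. Finally, using $x\in\Omega$, $\|Jx\|\le\sqrt{nR}$ and $\|J\|\le Mn$,
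\[
-u^\top Ju\le4MR\,U^2+2\sqrt{nR}\,|U|\,\|v\|+Mn\|v\|^2\lesssim RU^2+n\|v\|^2 .
\]
Insert these bounds into Lemma~\ref{lem:var}, and use $n\le R$.
\end{proof}

\subsection{The preliminary regressions}

Apply \eqref{eq:bern} to $Y=\mathbf 1_\T(X)\,\Sigma^{-1/2}XX^\top\Sigma^{-1/2}$. By Lemma~\ref{lem:cov}, $\|Y\|\lesssim R$ and $\|I-\E Y\|\lesssim\tau n^2\le\eta$. So, with probability at least $1-2\delta$, a batch lies in $\T$ and satisfies
\begin{equation}\label{eq:design}
\|\Sigma^{-1/2}\av{XX^\top}\Sigma^{-1/2}-I\|\le e^{C_1M}\eta
\end{equation}
for an absolute constant $C_1$.

For a fixed row $i$, abbreviate $W=w_i(X)$, $m=m_i(X)$ and $S=\av{WW^\top}$. The \emph{design} of a batch is the list of its vectors $X_{-i}$. Call the batch \emph{$i$-regular} if $\chi_i=1$ on it and $\|S-I\|\le e^{C_1M}\eta$. This property depends only on the design, and it implies $\frac12I\preceq S\preceq2I$. A batch that lies in $\T$ and satisfies \eqref{eq:design} is $i$-regular for all $i$, since semidefinite inequalities pass to principal submatrices. On an $i$-regular batch, the Cauchy--Schwarz inequality gives
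\begin{equation}\label{eq:cs}
\|\av{fW}\|\le2\av{f^2}^{1/2}\qquad\text{for every }f .
\end{equation}
The \emph{whitened error} of an estimate $\theta$ of row $i$ is $D=\Sigma_i^{1/2}(\theta-J_{i,-i})$. Thus $\theta\cdot X_{-i}=m+D\cdot W$.

\begin{lemma}\label{lem:logit}
Let $D$ be the whitened error of Step 1 on a batch. There is a vector $N$, determined by that batch, such that $v\cdot N$ is $(e^{CM}\|v\|^2/l)$-sub-Gaussian for every fixed $v$. Outside an event of probability $\delta/n$, if the batch is $i$-regular then $\|N\|\lesssim\zeta$ and $\|D-N\|\lesssim\eta\zeta$.
\end{lemma}

\begin{proof}
Set $N=0$ if the batch is not $i$-regular. Otherwise $H=\av{\sech^2(m)WW^\top}\succeq\frac12e^{-2M}I$, and we set
\[
N=H^{-1}\av{(X_i-\tanh m)W}.
\]
Given the design, the residuals $X_i-\tanh m$ are independent and centered. So the sub-Gaussian bound holds conditionally on the design. Apply it to the coordinate vectors and to the $l$ design vectors. With conditional probability $1-\delta/n$, we get $\|N\|\lesssim\zeta$ and $|N\cdot W|\lesssim\eta$ throughout the batch. Assume these bounds.

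Let $\Phi$ be the logistic loss as a function of the whitened error. By the definition of $N$,
\[
\nabla\Phi(N)=\big\langle\big(\tanh(m+N\cdot W)-\tanh m-\sech^2(m)\,N\cdot W\big)W\big\rangle .
\]
The scalar factor is at most $(N\cdot W)^2$ in absolute value. So \eqref{eq:cs} gives $\|\nabla\Phi(N)\|\lesssim\eta\zeta$.

Let $r_0=1/\max\|W\|\ge e^{-CM}R^{-1/2}$, the maximum being over the batch. Within distance $r_0$ of $N$, all fitted fields are at most $M+2$ in absolute value. Hence $\nabla^2\Phi\succeq e^{-CM}I$ there. Take $r=e^{C'M}\eta\zeta$ with $C'$ a large absolute constant. Then $r\le r_0$ by \eqref{eq:eta}. Since $\eta\zeta\ge1/l$, Taylor's theorem gives $\Phi>\Phi(N)+l^{-2}$ at distance $r$ from $N$. By convexity, the same holds at all larger distances.

The parameter with whitened error $N$ lies in the box, because $|J_{ij}|\le M$ and $\|\Sigma_i^{-1/2}N\|\le e^{CM}\sqrt n\,\zeta\le1$. So $\Phi(D)\le\Phi(N)+l^{-2}$, and therefore $\|D-N\|\le r$.
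\end{proof}

\subsection{Concentration of the energy error}

Let $\tilde D_i$ be the whitened error of $\tilde\theta_i$. The energy error before Step 3 is
\[
g(x)=\tfrac12x^\top(\Theta-J)x=\tfrac12\sum_ix_i\,\tilde D_i\cdot w_i(x).
\]

\begin{lemma}\label{lem:mgf}
Put $z=L/\epsilon$. There is an event $\mathcal G$ of probability at least $1-C\delta$ with the following properties. On $\mathcal G$, the first batch satisfies \eqref{eq:design} and $\max_i\|\tilde D_i\|\lesssim\eta$. For every $x\in\Omega$,
\[
\E\big[e^{\pm zg(x)}\mathbf 1_{\mathcal G}\big]\le e^{L+zP_0(x)},\qquad\text{where}\quad P_0(x)=e^{CM}\frac{\eta^2}\epsilon\big(\Lambda_1(x)+\Lambda_2(x)\big).
\]
\end{lemma}

\begin{proof}
Fix $i$. Let $D',N'$ and $D'',N''$ be the vectors of Lemma~\ref{lem:logit} for the first two batches. All averages below are over the third batch. Put $a=D'\cdot W$ and $b=D''\cdot W$.

\emph{The good event.} We include in $\mathcal G$ the event that all batches lie in $\T$ and satisfy \eqref{eq:design}, and the conclusions of Lemma~\ref{lem:logit} for all rows. The vector $N'$ is independent of the third batch. So, outside a further event of probability $\delta/n$, we have $|N'\cdot W|\lesssim\eta$ throughout that batch. Also $|(D'-N')\cdot W|\lesssim\eta\zeta\sqrt R\le\eta$. The same holds for $D''$. We may therefore include in $\mathcal G$, for every $i$, the events
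\begin{align*}
\mathcal B_i&=\{\text{the third batch is $i$-regular and }\max|b|\le e^{CM}\eta\},\\
\mathcal A_i&=\mathcal B_i\cap\{\max|a|\le e^{CM}\eta\}.
\end{align*}
The event $\mathcal B_i$ does not depend on the first batch. The event $\mathcal A_i$ depends on the third batch only through its design.

\emph{Expansion.} The identity $X_ie^{-X_iv}=X_i\cosh v-\sinh v$ shows that, on $\mathcal A_i$,
\[
X_ie^{-X_i(m+a)}\cosh(m+b)=c\,\xi_i-\sinh a\,\frac{\cosh(m+b)}{\cosh m},\qquad c=\frac{\cosh(m+a)\cosh(m+b)}{\cosh^2m}.
\]
Now $\cosh(m+b)/\cosh m=\cosh b+\tanh m\sinh b$, and $D'=S^{-1}\av{aW}$. So Step 2 reads
\begin{equation}\label{eq:exp}
\tilde D_i=S^{-1}\big\langle(c\,\xi_i-ab\tanh m+f)W\big\rangle,\qquad|c-1|\lesssim\eta,\qquad|f|\le C|a|(a^2+b^2).
\end{equation}
Given the first two batches and the design, the values of $c$ are fixed, and the values of $\xi_i$ are independent and centered. On $\mathcal A_i$, Hoeffding's lemma in each coordinate gives $\|\av{c\,\xi_iW}\|\lesssim\zeta$ with conditional probability $1-\delta/n$. Adding these events completes the definition of $\mathcal G$, which does not involve $x$. By \eqref{eq:cs} and \eqref{eq:exp}, $\|\tilde D_i\|\lesssim\eta$ on $\mathcal G$.

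Now fix $x\in\Omega$ and put $w=w_i(x)$, so that $\|w\|^2\lesssim R$. Let $v=\av{b\tanh(m)WW^\top}S^{-1}w$. By \eqref{eq:exp},
\[
\tilde D_i\cdot w=\av{\xi_i\,W\cdot w}+T_i'+T_i''+r_i,
\]
where
\[
T_i'=\big\langle\xi_i\,(cS^{-1}W-W)\cdot w\big\rangle,\qquad T_i''=-N'\cdot v,\qquad r_i=(N'-D')\cdot v+\av{fW}\cdot S^{-1}w .
\]
We set $T_i'=0$ outside $\mathcal A_i$, and $T_i''=0$ outside $\mathcal B_i$.

\emph{The second-order terms.} On $\mathcal A_i$, the coefficients of $\xi_i$ in $T_i'$ have mean square $\lesssim\eta^2R$. Conditioning as above shows that $T_i'$ is $(e^{CM}\eta^2R/l)$-sub-Gaussian. On $\mathcal B_i$ we have $\|v\|\lesssim\eta\sqrt R$, and $v\mathbf 1_{\mathcal B_i}$ is independent of $N'$. So Lemma~\ref{lem:logit} gives the same bound for $T_i''$. By H\"older's inequality and \eqref{eq:eta},
\[
T=\sum_ix_i(T_i'+T_i'')\quad\text{is $(nR/l)$-sub-Gaussian.}
\]

\emph{The remainder.} On $\mathcal G$ we have $\av{a^2}^{1/2}\lesssim\zeta$, hence $\av{f^2}^{1/2}\lesssim\eta^2\zeta$. Together with $\|D'-N'\|\lesssim\eta\zeta$, this gives $|r_i|\lesssim\eta^2\zeta\sqrt R=\sqrt n\,\eta^3$. Therefore $\sum_i|r_i|\le e^{CM}(n\eta^2)^{3/2}\le\epsilon$.

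\emph{Conclusion.} On $\mathcal G$ we have shown that $|2g(x)-\av{\Psi_x}-T|\le\epsilon$. By the Cauchy--Schwarz inequality,
\[
\E\big[e^{\pm zg(x)}\mathbf 1_{\mathcal G}\big]\le e^{L/2}\big(\E e^{\pm zT}\big)^{1/2}\big(\E e^{\pm z\av{\Psi_x}}\big)^{1/2}.
\]
Here $\E e^{\pm zT}\le e^{z^2nR/l}\le e^L$. Lemma~\ref{lem:psi} gives $z|\Psi_x|\le l$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we obtain $\E e^{\pm z\av{\Psi_x}}\le\exp(z^2\E\Psi_x^2/l)$. This is at most $e^{zP_0(x)}$, by Lemma~\ref{lem:psi} and the identity $zR/l=\eta^2/\epsilon$.
\end{proof}

\subsection{Learning in TV}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Put $P(x)=x^\top Qx\ge0$. Diagonal entries only add a constant to the energy, so $\mu_{\hat J}\propto\mu\,e^{g-P}$. Normalizing at most doubles an $\ell_1$ error. Hence
\begin{equation}\label{eq:l1}
\TV(\mu_{\hat J},\mu)\le\sum_x\mu(x)\big|e^{g(x)-P(x)}-1\big| .
\end{equation}
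We work on $\mathcal G$, and write $\E_\mu$ for an average over $x$ with the data fixed.

\emph{The penalty.} By \eqref{eq:design}, $\frac12\hat\Sigma\preceq\Sigma\preceq2\hat\Sigma$. Therefore
\[
\E_\mu P=\tr(Q\Sigma)\le2\tr(Q\hat\Sigma)=4\epsilon,\qquad\Lambda_1(x)\le2x^\top\hat\Sigma^{-1}x,\qquad\tr\hat\Sigma^{-1}\lesssim n .
\]
Moreover $\hat\Sigma^{-1}-\Sigma^{-1}=\Sigma^{-1/2}F\Sigma^{-1/2}$ with $\|F\|\lesssim\eta$. So
\[
\|(\hat\Sigma^{-1}-\Sigma^{-1})x\|^2\le e^{CM}n\eta^2\Lambda_1(x)\le\Lambda_1(x),
\]
which gives $\Lambda_2(x)\le2x^\top\hat\Sigma^{-2}x+2\Lambda_1(x)$. Together these bounds show that $\frac\epsilon n(\Lambda_1+\Lambda_2)\lesssim P$. By \eqref{eq:eta}, $P_0\le P$ everywhere.

\emph{Configurations in $\Omega$.} Let $y=\mathbf 1_\Omega\max(|g|-P,0)$. Since $P_0$ is deterministic and $P_0\le P$ on $\mathcal G$, Lemma~\ref{lem:mgf} gives $\E[\mathbf 1_{\mathcal G}\,\E_\mu e^{zy}]\le1+2e^L$. By Markov's inequality, outside a further event of probability $\delta$,
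\[
\E_\mu e^{zy}\le3e^L/\delta\le e^{2L}.
\]
Jensen's inequality then gives $\E_\mu e^y\le e^{2\epsilon}\le1+3\epsilon$. On $\Omega$ we have $-y-2P\le g-P\le y$, so $|e^{g-P}-1|\le e^y-1+2P$. Thus $\Omega$ contributes at most $11\epsilon$ to \eqref{eq:l1}.

\emph{Configurations outside $\Omega$.} Let $t=-x^\top Jx>4MR$. Lemma~\ref{lem:cov} gives $\Lambda_1(x)\lesssim t$. Since $n\le t$,
\[
|g(x)|\le\tfrac12\sum_i\|\tilde D_i\|\sqrt{\Lambda_1(x)}\le e^{CM}n\eta\sqrt t\le t/4 .
\]
Jensen's inequality under the uniform measure gives $Z_J\ge2^n$, so $\mu(x)\le2^{-n}e^{-t/2}$. The term of $x$ in \eqref{eq:l1} is therefore at most $2^{-n}e^{-t/4}$. These terms sum to at most $e^{-n}\le\epsilon$.
\end{proof}

\section{Proofs of the Applications}

\subsection{Application: Models that satisfy MLSI}

The corresponding lemma in \cite{DKY} assumes MLSI along the whole segment between the two matrices. We assume it at one endpoint. The proof uses the exponential integrability argument of Bobkov and G\"otze \cite{BG}.

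\begin{lemma}\label{lem:mlsi}
Suppose $\mu$ satisfies MLSI with constant $\rho$. Then $\E e^{a\cdot X}\le e^{4\rho\|a\|^2}$ for all $a$. Moreover $\TV(\mu_{J+A},\mu)\le16\rho\|A\|_F$ for every symmetric $A$ with zero diagonal.
\end{lemma}

\begin{proof}
If $f$ takes values $f_1\ge f_2$ with probabilities $p$ and $1-p$, then $\mathrm{Cov}(e^f,f)\le pe^{f_1}(f_1-f_2)^2$. Hence MLSI implies
\begin{equation}\label{eq:ent}
\mathrm{Ent}(e^f)\le\rho\,\E\Big[e^{f(X)}\sum_i\big(f(X)-f(X^{\oplus i})\big)^2\Big].
\end{equation}
For $\psi(t)=\log\E e^{ta\cdot X}$, this says $(\psi(t)/t)'\le4\rho\|a\|^2$. Since $\psi'(0)=0$, integration proves the first claim.

For the second claim we may assume $\|A\|_F\le1/(16\rho)$. Let $G$ be a standard Gaussian vector. Then
\[
\E_\mu e^{8\rho\|AX\|^2}=\E_G\E_\mu e^{4\sqrt\rho\,G\cdot AX}\le\E_Ge^{64\rho^2\|AG\|^2}=\det(I-128\rho^2A^2)^{-1/2}\le e^{128\rho^2\|A\|_F^2}.
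\]
Put $\nu=\mu_{J+A}$. Apply \eqref{eq:ent} to $f=\log(\nu/\mu)$, and then use the variational inequality $\E_\nu h\le\KL(\nu\|\mu)+\log\E_\mu e^h$:
\[
2\KL(\nu\|\mu)\le8\rho\,\E_\nu\|AX\|^2\le\KL(\nu\|\mu)+128\rho^2\|A\|_F^2 .
\]
Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mlsi}]
Apply Theorem~\ref{thm:frob} with accuracy $\epsilon/(16\rho)$, followed by Lemma~\ref{lem:mlsi}. The first claim of that lemma gives $\E m_i^2\le8\rho\lambda^2$. The bound on $\kappa$ then follows from \eqref{eq:kappa}.
\end{proof}

\subsection{Application: Models with a Balance Penalty}

\begin{proof}[Proof of Corollary~\ref{cor:bal}]
Put $c=\gamma/n\le1$ and $\sigma=\sum_iX_i$. Then $|m_i|\le\lambda+1+c|\sigma|$. It suffices to bound the tail of $c\sigma$ when $c>0$.

Let $\pi_k=\mu(\sigma=k)$, where $k\ge0$ has the parity of $n$. Raising one spin at level $k$ multiplies the weight by at most $e^{2\lambda-2c(k+1)}$. A configuration at level $k$ has $(n-k)/2$ upper neighbors, and one at level $k+2$ has $(n+k+2)/2$ lower neighbors. Double counting gives $\pi_{k+2}\le\pi_ke^{2\lambda-2c(k+1)}$.

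Let $k_0$ be the first such $k$ with $ck\ge3\lambda$, so that $ck_0\le5\lambda$. From $k_0$ on, the sequence $\pi_ke^{ck^2/4}$ decreases by a factor of at least $e$ at each step. By symmetry, for $t\ge10\lambda$,
\[
\mu(c|\sigma|\ge t)\le4e^{(25\lambda^2-t^2)/(4c)}\le4e^{-t^2/(8c)} .
\]
Thus $\E|m_i|\le C\lambda$, and \eqref{eq:kappa} gives $\kappa\ge e^{-C\lambda}$. The typical width at level $\delta/l^2$ is at most $C(\lambda+\sqrt{cL})$. Also $\|J\|_F^2\le2\lambda^2n+2\gamma^2$. Now apply Theorems~\ref{thm:frob} and~\ref{thm:tv}.
\end{proof}

\subsection{Application: Dense Random Antiferromagnets}

\begin{proof}[Proof of Corollary~\ref{cor:rand}]
We remove one spin, as in \cite{CK}. Let $\nu$ be the model with spin $i$ deleted. It is independent of the row $G_i$. The marginal of $X_{-i}$ under $\mu$ is $\nu\cosh(m_i)/\E_\nu\cosh(m_i)\le\nu e^{|m_i|}$. So for $u\ge1$,
\[
\mu(|m_i|>M)\le e^{-(u-1)M}\,\E_\nu e^{u|m_i|}.
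\]
With $\sigma=\sum_{j\ne i}x_j$, we have $|m_i|\le|G_i\cdot x|+\gamma|\sigma|/\sqrt n$. For each $x$, the average of $e^{u|G_i\cdot x|}$ over $G_i$ is at most $2e^{u^2\beta^2/2}$.

Let $\nu_0$ be $\nu$ with $\gamma$ set to zero. Then $\nu$ is $\nu_0$ reweighted by a decreasing function of $|\sigma|$. So $|\sigma|$ is stochastically smaller under $\nu$ than under $\nu_0$. The law of $G$ is invariant under $G_{jk}\mapsto s_js_kG_{jk}$ for any signs $s$, so the average of $\nu_0$ over $G$ is uniform. Hence $\E_G\E_\nu e^{u\gamma|\sigma|/\sqrt n}\le2e^{u^2\beta^2/2}$.

For $M\ge8\beta^2$, the choice $u=M/(2\beta^2)$ gives $\E_G\,\mu(|m_i|>M)\le4e^{-M^2/(8\beta^2)}$. Sum over $i$ and apply Markov's inequality. With probability $1-\delta$, the typical width at level $\delta/l^2$ is at most $C(\beta^2+\beta\sqrt L)$. A union bound over the entries gives $\|J\|_F^2\le C\beta^2nL$ with probability $1-\delta$. Theorem~\ref{thm:tv} now applies.
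\end{proof}

\section{Discussion of the Hypotheses}\label{sec:disc}

Bounded operator norm alone does not permit Frobenius recovery. Take a Curie--Weiss model on $k=n-2$ spins with couplings $2/k$. Join two further spins $X_1,X_2$ to each of these with weight $1/\sqrt k$, and let $J_{12}$ be $0$ or $1$. In both cases $\|J\|\le5$. The extra spins change the weights of the Curie--Weiss block by factors $e^{O(\sqrt k)}$. So the sum of the block exceeds $k/2$ in absolute value except with probability $e^{-\Omega(k)}$, as it does in the Curie--Weiss model \cite{Ellis}. Hence $X_1=X_2$ except with probability $e^{-\Omega(\sqrt n)}$. The two models coincide conditionally on $X_1=X_2$, so telling them apart takes $e^{\Omega(\sqrt n)}$ samples. Flexibility excludes this example, because the pair is frozen.

Two questions remain open. Our estimators are corrections of conditional likelihood fits, and we do not know whether the plain MPLE satisfies Theorems~\ref{inf:frob} and~\ref{inf:tv}. We also do not know whether the term $\|J\|_F^2$ can be removed from Theorem~\ref{inf:tv}. By Corollary~\ref{cor:mlsi}, no such term is needed for flexible models that satisfy MLSI.

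\end{document}
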